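\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cS{{\mathcal S}}
\def\cL{{\mathcal L}}
\def\cB{{\mathcal B}}
\def\cR{{\mathcal R}}
\def\T{{\mathsf T}}
\def\Var{\operatorname{Var}}
\def\KL{\operatorname{KL}}
\def\Up{U_{\rm plain}}
\def\Ul{U_{\rm lift}}
\def\Ue{U_{\rm env}}
\def\Ll{L_{\rm lift}}
\def\Le{L_{\rm env}}

\title{The exact limit of convex Gaussian comparisons\\ for the largest average submatrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

Stojnic recently bounded the largest average submatrix value of a Gaussian matrix, in the linear regime, by Slepian's lemma with an exponential test function (lifted random duality theory, RDT). We determine how far such bounds can be lowered. We allow every Sudakov--Fernique comparison with variances $o(n)$ whose dual covariance is convex in the row and column overlaps. The auxiliary index set is arbitrary, so the class includes comparisons lifted to any depth and comparisons with no tree structure. We prove the following. 1) The best bound in the class is an explicit minimum over three scalars. 2) It equals the lifted RDT bound when the submatrix takes at most half of the rows and at most half of the columns, and in every square problem. 3) It is strictly below the lifted RDT bound when the submatrix takes more than half of the rows or of the columns and lifting improves on plain RDT. 4) In every square problem it is strictly above the true value.

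\vspace{.15in}\noindent{\bf Index Terms: Largest average submatrix; Random duality theory (RDT); Gaussian comparison; Convex envelope.}

\section{Introduction}

The largest average submatrix problem (LASP) asks for the $k_1\times k_2$ submatrix of an $m\times n$ matrix whose entries have the largest mean $\xi$ \cite{SWPN09,BDN17,GL18}. For Gaussian entries and proportional dimensions, Stojnic \cite{Sto26} gives two explicit upper bounds on $\xi$. The plain bound compares the bilinear objective with a linear one. The lifted bound makes the same comparison inside an exponential, and gains a factor of $\sqrt2$ for small square submatrices.

That argument leaves many choices open. The exponential could be replaced by another test function, a question raised in \cite[Section~4]{Sto26}. The lifting could be iterated, as in Guerra's bound \cite{Gue03}. The dual fields could have other variances, or be correlated according to any structure, as in \cite{ASS03}. For the Sherrington--Kirkpatrick (SK) model, optimizing over such choices gives the exact answer.

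We carry out this optimization for the LASP, over all comparisons with convex dual covariance and variances $o(n)$. One level of lifting always suffices. The best comparison is read off from the convex envelope of the primal covariance, and it agrees with that of \cite{Sto26} up to the point where the submatrix takes half of the rows or half of the columns. The main work is the lower bound, which must hold for all comparisons at once.

\section{Technical preliminaries, prior work, and contributions}

\subsection{Mathematical setup}

Let $A\in\R^{m\times n}$ have independent standard normal entries. Put $n_1=m$ and $n_2=n$, and assume that
\[
\alpha_i=\lim_{n\to\infty}\frac{n_i}{n}\in(0,\infty),\qquad \beta_i=\lim_{n\to\infty}\frac{k_i}{n},\qquad p_i=\frac{\beta_i}{\alpha_i}\in(0,1),\qquad i=1,2 .
\]
Thus $p_1$ and $p_2$ are the selected fractions of rows and columns. The problem is \emph{square} if $m=n$ and $k_1=k_2$. Let $\cS_i$ be the set of unit vectors in $\{0,k_i^{-1/2}\}^{n_i}$. For $x=(x_1,x_2)\in\cS=\cS_1\times\cS_2$ set
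\[
Z(x)=x_1^TAx_2,\qquad M_n=\E\max_{x\in\cS}Z(x)=\sqrt{k_1k_2}\;\E\xi .
\]
We state bounds for $M_n/\sqrt n$. Dividing them by $\sqrt{\beta_1\beta_2}$ gives bounds for $\sqrt n\,\E\xi$, the normalization of \cite{Sto26}.

For a centered Gaussian process $X$, let $\Delta_X(i,j)=\frac12\E(X_i-X_j)^2$. For $x,x'\in\cS$, the \emph{overlaps} are $R_i=x_i^Tx_i'$, and we put $u_i=1-R_i$ and $u=(u_1,u_2)$. The covariance of $Z$ is $R_1R_2$, so
\[
\Delta_Z(x,x')=\varphi(u):=u_1+u_2-u_1u_2 .
\]
The vector $u$ lies in the box $[0,s_1]\times[0,s_2]$, where $s_i=\min\{1,(n_i-k_i)/k_i\}$, and all four corners occur. In limiting formulas, $s_i$ stands for its limit $\min\{1,(1-p_i)/p_i\}$.

\begin{definition}\label{def}
A \emph{convex comparison} consists of a finite set $\cL$ of labels, real shifts $(a_\ell)_{\ell\in\cL}$, a centered Gaussian process $D$ on $\cL$, and a centered Gaussian process $Y$ on $\cL\times\cS$ (the dual), with two properties.
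\begin{itemize}
\item[(C1)] For all $\ell,\ell'$ there is a concave function $\chi_{\ell\ell'}$ on the box with $\Delta_Y((\ell,x),(\ell',x'))=\chi_{\ell\ell'}(u)$.
\item[(C2)] For all $\ell,\ell',x,x'$, we have $\Delta_Y((\ell,x),(\ell',x'))\ge\Delta_D(\ell,\ell')+\Delta_Z(x,x')$.
\end{itemize}
Its \emph{value} is
\[
B=\E\max_{\ell,x}\big(Y(\ell,x)+a_\ell\big)-\E\max_\ell\big(D_\ell+a_\ell\big).
\]
Let $\cB_n(V)$ be the infimum of $B$ over convex comparisons in which all variances of $Y$ and $D$ are at most $V$.
\end{definition}

Condition (C2) is the hypothesis of the Sudakov--Fernique inequality for $Z(x)+D_\ell$ and $Y$, with $D$ independent of $Z$. It gives $M_n\le B$.

Condition (C1) holds for every linear dual $Y(\ell,x)=h_\ell^Tx_1+g_\ell^Tx_2+e_\ell$ whose law is invariant under permutations of the rows and of the columns, since $\chi_{\ell\ell'}$ is then affine. The fields may have unequal variances and correlations of either sign. Nonlinear duals whose covariance is a convex function of $(R_1,R_2)$ for each pair of labels also qualify.

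There is no restriction on $|\cL|$ or on the shifts. Lower bounds on $\cB_n(V)$ therefore extend to independent random shifts, by conditioning, and to countably many labels with finite expected maxima, by monotone convergence. Gumbel shifts turn the maximum over labels into a log-partition function. Logarithms of Ruelle cascade weights give nested exponential moments of any depth. Test functions are treated in Section~\ref{sec:test}.

\subsection{Relevant prior work}

\noindent\underline{\textbf{\emph{Largest average submatrices:}}} Sublinear sizes are studied in \cite{BDN17,GL18}. In the linear regime, \cite{EKPZ24} gives a replica analysis and \cite{GJS21} treats principal submatrices of symmetric matrices. The closest work is \cite{Sto26}, whose exponential lifting goes back to \cite{Sto13}. It proves upper bounds only.

\medskip\noindent\underline{\textbf{\emph{Convex models:}}} Guerra's bound \cite{Gue03} is a comparison with labels on a tree. Aizenman, Sims and Starr \cite{ASS03} allow general labels and show, for SK type models with convex covariance, that the infimum over them is the free energy. Convex multi-species models are treated in \cite{BCMT15,Pan15}. Our $\cB_n$ is a zero temperature analogue of this infimum for the non-convex covariance $R_1R_2$. We know of no earlier evaluation of it.

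\medskip\noindent\underline{\textbf{\emph{Non-convex models:}}} Mourrat \cite{Mou21} bounds bipartite free energies through a Hamilton--Jacobi equation. The limits were recently identified in \cite{CIM26,BCHIM26,CCM26}. In particular, \cite{BCHIM26} gives an infinite-dimensional variational formula for spins with prescribed empirical measure, which is the setting of the LASP. These arguments, like fully lifted RDT \cite{Sto23}, do not rest on a pointwise inequality such as (C2). They concern the true value, while we ask which values a comparison can certify. Our proof uses the concavity theorem and the tangent plane idea of \cite{BCHIM26}. It also uses Panchenko's synchronization theorem \cite{Pan15}, applied to a cascade overlap as in \cite{Mou21}.

\subsection{Our contributions}

Let $\Up$ and $\Ul$ be the two bounds of \cite{Sto26}, recalled in (\ref{eq:lift}). Throughout, $2\le V_n=o(n)$.

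\begin{itemize}
\item Exact limit: $\cB_n(V_n)/\sqrt n$ converges to the explicit constant $\Ue$ of (\ref{eq:env}), for all proportions (Theorem~\ref{thm:main}).

\item Optimality of lifted RDT: $\Ue=\Ul$ if $p_1,p_2\le\frac12$, and also if $p_1=p_2$ (Corollary~\ref{cor:cmp}). In these cases no convex nondecreasing test function improves on the exponential either (Corollary~\ref{cor:test}). They include every value plotted or tabulated in \cite{Sto26}.

\item A better bound beyond one half: $\Ue<\Ul$ if $\max(p_1,p_2)>\frac12$ and $\Ul<\Up$. For each $p_2>\frac12$ this happens for all small $p_1$, so the threshold $\frac12$ is sharp (Corollary~\ref{cor:cmp}).
\end{itemize}

We also check, by combining known arguments, that $\Ue$ is strictly above the true value in every square problem (Proposition~\ref{prop:gap}). There the whole class misses the truth by a margin of order $\sqrt n$.

\section{Upper-bounding $\xi$ via the envelope dual}

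This section follows the four steps of RDT, in the order used in \cite{Sto26}.

\subsection{Finding the underlying algebraic structure}

Set $t_1=s_2$, $t_2=s_1$, and $\omega=s_1+s_2-s_1s_2$. Define
\begin{equation}\label{eq:bar}
w(u)=t_1u_1+t_2u_2,\qquad \bar\varphi(u)=(1-t_1)u_1+(1-t_2)u_2+\min\{w(u),s_1s_2\}.
\end{equation}
The two affine pieces of $\bar\varphi$ are $\varphi+u_1u_2$ and $\varphi+(s_1-u_1)(s_2-u_2)$. Thus $1-\bar\varphi$ is McCormick's convex envelope \cite{McC76} of $R_1R_2$.

\begin{lemma}\label{lem:env}
Every convex comparison satisfies $\Delta_Y\ge\Delta_D+\bar\varphi(u)$.
\end{lemma}

\begin{proof}
The line $w=s_1s_2$ cuts the box into two triangles. The function $\bar\varphi$ is affine on each of them and equals $\varphi$ at the corners. By (C1) and (C2), $\chi_{\ell\ell'}-\Delta_D(\ell,\ell')-\bar\varphi$ is concave on each triangle and nonnegative at its vertices.
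\end{proof}

\subsection{Determining the random dual}

Write $\T_c[X]=c^{-1}\log\E e^{cX}$ and $\T_0[X]=\E X$, and similarly for conditional expectations. Let $f_i(z)=\max_{x_i\in\cS_i}z^Tx_i$. For independent standard normal $g,g'\in\R^{n_i}$, $c\ge0$ and $t\in(0,1]$, set
\[
\Lambda_i(c,t)=\E\,\T_{c\sqrt n}\big[f_i(\sqrt{1-t}\,g+\sqrt t\,g')\,\big|\,g\big].
\]
Only a fraction $t$ of the variance is lifted. The lifted dual of \cite{Sto26} has $t=1$.

\begin{theorem}\label{thm:up}
For every $n$ and every $c\ge0$,
\[
M_n\le\cB_n(2)\le\Lambda_1(c,t_1)+\Lambda_2(c,t_2)-\tfrac12\omega c\sqrt n .
\]
\end{theorem}

\begin{proof}
Take independent standard normal vectors $g_i,g_i^\ell$ and scalars $N_\ell$, and put
\[
Y(\ell,x)=\sum_{i=1}^2\big(\sqrt{1-t_i}\,g_i+\sqrt{t_i}\,g_i^\ell\big)^Tx_i,\qquad D_\ell=\sqrt\omega\,N_\ell .
\]
Then $\Delta_Y-\Delta_D$ is the first affine piece of $\bar\varphi$ when $\ell=\ell'$, and the second when $\ell\ne\ell'$. So (C1) and (C2) hold, and the variances are at most $2$. A single label gives the claim for $c=0$.

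For $c>0$, let $a_1>a_2>\cdots$ be a Poisson process with intensity $e^{-c\sqrt na}\,da$. For i.i.d.\ marks $X_\ell$, the variable $\max_\ell(a_\ell+X_\ell)$ has the law of $a_1+\T_{c\sqrt n}[X_1]$. Apply this to $D$, and to $\max_xY(\ell,x)$ given $g_1,g_2$. By monotone convergence, the value for $\cL=\{1,\dots,J\}$, averaged over the shifts, tends to the stated bound as $J\to\infty$. Each of these averages is at least $\cB_n(2)$.
\end{proof}

\subsection{Handling the random dual}

For independent standard normals $N,N'$, define
\begin{equation}\label{eq:lam}
\lambda_i(c,t)=\min_{\nu\in\R}\Big\{\nu\sqrt{\beta_i}+\alpha_i\,\E\,\T_c\Big[\beta_i^{-1/2}\big(\sqrt{1-t}\,N+\sqrt t\,N'-\nu\big)_+\,\Big|\,N\Big]\Big\}.
\end{equation}

\begin{lemma}\label{lem:lam}
If $t^{(n)}\to t\in(0,1]$, then $\Lambda_i(c,t^{(n)})/\sqrt n\to\lambda_i(c,t)$.
\end{lemma}

\begin{proof}
The expression in braces is convex and coercive in $\nu$. Let $\nu$ be its minimizer, and let
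\[
f^\nu(z)=\nu\sqrt{k_i}+k_i^{-1/2}\sum_j(z_j-\nu)_+ .
\]
If $k'$ coordinates of $z$ exceed $\nu$, then
\begin{equation}\label{eq:slack}
0\le f^\nu(z)-f_i(z)\le k_i^{-1/2}\,|k'-k_i|^{1/2}\,\|z-\nu\mathbf 1\|_2 .
\end{equation}
With $f^\nu$ in place of $f_i$, the expectation factorizes and the limit is $\lambda_i(c,t)$. This gives the upper bound.

For the lower bound, tilt the law of $g'$ given $g$ by $e^{c\sqrt nf^\nu}$. The coordinates of $z$ remain i.i.d.\ with bounded second moments. By stationarity in $\nu$, each exceeds $\nu$ with probability $p_i+o(1)$. So the right side of (\ref{eq:slack}) has tilted mean $o(\sqrt n)$. By Jensen's inequality, this mean bounds the loss from replacing $f^\nu$ by $f_i$.
\end{proof}

In this notation, the bounds of \cite[Theorems 3 and 6]{Sto26} are
\begin{equation}\label{eq:lift}
\Up=\Ll(0),\qquad \Ul=\min_{c\ge0}\Ll(c),\qquad \Ll(c)=-\frac c2+\lambda_1(c,1)+\lambda_2(c,1).
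\end{equation}
Theorem~\ref{thm:up} and Lemma~\ref{lem:lam} give $\limsup_n\cB_n(2)/\sqrt n\le\Ue$, where
\begin{equation}\label{eq:env}
\Ue=\min_{c\ge0}\Le(c),\qquad \Le(c)=-\frac{\omega c}2+\lambda_1(c,s_2)+\lambda_2(c,s_1).
\end{equation}
Both minima are attained. Indeed, the functions are continuous, and keeping a single $x_i$ shows that $\lambda_i(c,t)\ge ct/2$, so both are at least $cs_1s_2/2$.

\begin{corollary}\label{cor:cmp}
Let $\hat c$ minimize $\Ll$. Then
\begin{equation}\label{eq:gain}
\Ul-\Ue\ge\frac{\hat c}2\Big(p_1(1-s_2)+p_2(1-s_1)-(1-s_1)(1-s_2)\Big)\ge0 .
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] If $p_1,p_2\le\frac12$, or if $p_1=p_2$, then $\Ue=\Ul$.
\item[(b)] If $\max(p_1,p_2)>\frac12$ and $\Ul<\Up$, then $\Ue<\Ul$. For each $p_2\in(\frac12,1)$, these hypotheses hold for all sufficiently small $p_1$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $e$ be the normalized all-ones vector, and let $z^\perp$ be the part of $z$ orthogonal to $e$. Then $f_i(z)=\sqrt{k_i/n_i}\,e^Tz+f_i(z^\perp)$ is a sum of independent terms. The first contributes $cp_it/2$ to $\lambda_i(c,t)$. By Jensen's inequality, the contribution of the second is largest at $t=1$. Hence
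\[
\lambda_i(c,1)\ge\lambda_i(c,t)+\tfrac12cp_i(1-t).
\]
Since $1-\omega=(1-s_1)(1-s_2)$, the first inequality in (\ref{eq:gain}) follows. Since $p_i>1-s_i$, the bracket is nonnegative, and it is positive if some $s_i<1$. If $\Ul<\Up$ then $\hat c>0$, so the first claim of (b) holds.

Let $\P(N>\nu_i)=p_i$. Using $\nu_i$ in (\ref{eq:lam}) gives
\[
\Ll(c)\le\Up+\frac c2\Big(\sum_{i=1}^2\frac{\Var\big((N-\nu_i)_+\big)}{p_i}-1\Big)+O(c^2).
\]
The term $i=2$ is less than $1$ by the strict Gaussian Poincar\'e inequality. For $p_1<\frac12$, the term $i=1$ is at most $2/\nu_1^2$, which tends to $0$ with $p_1$. This completes (b).

If $p_1,p_2\le\frac12$, then $s_1=s_2=\omega=1$ and $\Le=\Ll$. It remains to treat $p_1=p_2=p>\frac12$. Put $s=(1-p)/p$ and $\nu=\nu_1<0$. For convex Lipschitz $f$, the map $c\mapsto\T_c[f(g')]$ is convex \cite{Che23}, and its derivative at $0$ is $\frac12\Var f(g')$. Together with the Gaussian covariance identity, this gives
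\[
\Lambda_i(c,s)\ge\Lambda_i(0,s)+\frac{c\sqrt n}2\int_{1-s}^1\E\big[\nabla f_i(z)^T\nabla f_i(z^\rho)\big]\,d\rho ,
\]
where $z,z^\rho$ are standard normal vectors with correlation $\rho$. The gradient is the maximizing $x_i$, so the integrand tends to $1-J(\rho)/p$, with
\[
J(\rho)=\P(N>\nu,\,N^\rho\le\nu)=\int_\rho^1\frac{e^{-\nu^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\le\frac{e^{-\nu^2/2}}{2\pi}\arccos\rho\le\frac{e^{-\nu^2/2}}4\sqrt{1-\rho}.
\]
From $(|\nu|+y)^2/2\le\nu^2+y^2$ we get $ps=\P(N>|\nu|)\ge2^{-3/2}e^{-\nu^2}$. Since $\omega=2s-s^2$,
\[
\Le(c)-\Up\ge\frac c2\Big(s^2-\frac2p\int_{1-s}^1J(\rho)\,d\rho\Big)\ge\frac{cs^2}2\Big(1-\frac{2^{3/4}}{3\sqrt p}\Big)\ge0 .
\]
Thus $\Up\le\Ue\le\Ul\le\Up$.
\end{proof}

\subsection{Checking strong random duality}

The next result shows that the barrier of Section~\ref{sec:low} lies above the truth. It is not used in the proof of that barrier. It combines a reduction to one species, in the spirit of \cite{CIM26}, with the usual zero temperature instability argument, as in \cite{ACZ20}.

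\begin{proposition}\label{prop:gap}
In every square problem, $\limsup_nM_n/\sqrt n<\Ue$.
\end{proposition}

\begin{proof}
Write $k=k_i$ and $\beta=\beta_i$. Let $E(n,k)$ be the expected maximum over $\cS_2$ of the centered Gaussian process with covariance $R^2$, where $R$ is the overlap. By the Sudakov--Fernique inequality and convexity of $R^2$, the nonnegative function $\sqrt k\,E(n,k)$ is superadditive in $(n,k)$, as in \cite{GT02}. So $E(n,k)/\sqrt n$ has a limit that depends only on $\beta$.

By Theorem~\ref{thm:conc} below, and the remark after it, the expected maximum over $\cS$ is concave on permutation invariant covariances. The midpoint of $R_1R_2$ and $\frac12(R_1^2+R_2^2)$ is $\big(\frac{R_1+R_2}2\big)^2$. Therefore
\[
M_n\le2E(2n,2k)-\sqrt2\,E(n,k)=\sqrt2\,E(n,k)+o(\sqrt n).
\]

Let $c$ minimize $\Ll$, and let $\nu$ be the corresponding minimizer in (\ref{eq:lam}). Let $F(z)=(z-\nu)_+/\sqrt\beta$, and let $W$ be a standard Brownian motion. For $c'\ge c$ and $\delta\in(0,1)$, Guerra's two-level bound \cite{Gue03} for the covariance $R^2/2$ gives $\lim E(n,k)/\sqrt{2n}\le G(c')$, where
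\[
G(c')=\nu\sqrt\beta+\T_c\big[\T_{c'}[F(W_1)\,|\,W_{1-\delta}]\big]-\frac c4(1-\delta)^2-\frac{c'}4\big(1-(1-\delta)^2\big).
\]
This is the argument of Theorem~\ref{thm:up} with two nested Poisson processes, followed by $f_2\le f^\nu$. The linear fields have correlation $\rho\in\{0,1-\delta,1\}$ and $D$ has covariance $\rho^2/2$. The slack in the comparison is $(R-\rho)^2/2\ge0$.

By Corollary~\ref{cor:cmp}, $2G(c)=\Ul=\Ue$. Let $\tilde\P$ be the law of $W$ tilted by $e^{cF(W_1)}$, and let $m_r=\tilde\P(W_1>\nu\,|\,W_r)$. Stationarity in $\nu$ gives $\tilde\E m_r=\beta$. The derivative of $\T_c$ in $c$ is $c^{-2}$ times the relative entropy of the tilted law, and the tilted drift is $cm_r/\sqrt\beta$. So Girsanov's formula, or the It\^o isometry if $c=0$, gives
\[
G'(c+)=\frac12\int_{1-\delta}^1\Big(\frac{\tilde\E m_r^2}\beta-r\Big)dr=\frac12\int_{1-\delta}^1\Big(1-r-\frac{\tilde\E[m_r(1-m_r)]}\beta\Big)dr .
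\]
As $r\to1$, the event $|W_r-\nu|\le\sqrt{1-r}$ has $\tilde\P$-probability of order $\sqrt{1-r}$. On this event $m_r$ stays away from $0$ and $1$. Hence $G'(c+)<0$ for small $\delta$, and $2G(c')<\Ue$ for some $c'>c$.
\end{proof}

\section{Lower-bounding all convex comparisons}\label{sec:low}

\begin{theorem}\label{thm:main}
For all $\alpha_1>0$ and $p_1,p_2\in(0,1)$, and every sequence $2\le V_n=o(n)$,
\[
\lim_{n\to\infty}\frac{\cB_n(V_n)}{\sqrt n}=\Ue .
\]
\end{theorem}

Only the lower bound remains to be proved. We want to compare an arbitrary dual with the dual of Theorem~\ref{thm:up}. No pointwise comparison is available, because the latter uses each affine piece of $\bar\varphi$ on the whole box. We therefore attach a cascade to the given dual and perturb it slightly. The cascade overlap of two typical samples then determines on which side of the line $w=s_1s_2$ they lie. By concavity in the covariance, it is enough to know this for the perturbed dual alone. The labels have no symmetry and may contain several competing phases. We deal with this by an entropy penalty on their law.

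\subsection{A tangent inequality}

Fix $K\ge1$ and $0=\zeta_0<\zeta_1<\dots<\zeta_K<1$. Let $(v_\gamma)_{\gamma\in\mathbb N^K}$ be the Ruelle probability cascade with parameters $\zeta_1,\dots,\zeta_K$. Let $\gamma\wedge\gamma'\in\{0,\dots,K\}$ be the length of the common prefix of two leaves.

A \emph{path} on a finite set $I$ is a sequence $q$ of $I\times I$ matrices with $0\preceq q_0\preceq\dots\preceq q_K$. Let $X^q_\gamma\in\R^I$ be centered Gaussian vectors, independent of the cascade, with $\E X_\gamma^q(X^q_{\gamma'})^T=q_{\gamma\wedge\gamma'}$. For Lipschitz $F:\R^I\to\R$ and $b\in\R^I$, put
\[
\cR_qF(b)=\E\log\sum_\gamma v_\gamma\exp F(X^q_\gamma+b).
\]
We use three standard facts \cite[Chapters 2 and 4]{Pan13}.
\begin{itemize}
\item[(R1)] Let $G_k\sim\mathcal N(0,q_k-q_{k-1})$, with $q_{-1}=0$. Set $F_K=F$ and $F_{k-1}(z)=\T_{\zeta_k}[F_k(z+G_k)]$. Then $\cR_qF(b)=\E F_0(b+G_0)$.
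\item[(R2)] Given the root field $G_0$, the random logarithm differs from $F_0(b+G_0)$ by a variable whose first absolute moment is bounded in terms of $\zeta$ only.
\item[(R3)] Two leaves sampled with weights proportional to $v_\gamma\exp F(X^q_\gamma+b)$ satisfy $\gamma\wedge\gamma'<k$ with averaged probability $\zeta_k$.
\end{itemize}
We write $\mu(b)$ for the mean of $b$ under a probability vector $\mu$.

\begin{theorem}[{\cite[Theorem 1.1]{BCHIM26}}]\label{thm:conc}
Let $F(z)=\log\sum_{i\in I}e^{z_i}$. For every $\zeta$ and every probability vector $\pi$ on $I$ with full support, the function
$q\mapsto\inf_{b\in\R^I}\{\cR_qF(b)-\pi(b)\}$
is concave.
\end{theorem}

This is the convexity of $\varphi^\nu$ in \cite{BCHIM26}, for step paths and a spin law on the standard basis of $\R^I$. The sign convention there is the opposite one, and the self-overlap correction only adds a term linear in $q$. Replacing $(\zeta,q,b)$ by $(\zeta/L,L^2q,Lb)$ and letting $L\to\infty$ shows that the theorem also holds for $F(z)=\max_iz_i$. If a group of permutations preserves $q$, $F$ and $\pi$, then by convexity in $b$ the infimum may be restricted to invariant $b$.

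Now let $I=\cL\times\cS$. Call a path \emph{invariant} if it is preserved by row and column permutations. For $b\in\R^\cL$ and a probability vector $\mu$ on $\cL$ with full support, define
\[
\Phi(q,b)=\E\log\sum_{\gamma,x}v_\gamma\exp\max_\ell\big(X^q_\gamma(\ell,x)+b_\ell\big),\qquad \Psi(q,\mu)=\inf_{b\in\R^\cL}\{\Phi(q,b)-\mu(b)\}.
\]
Let $\langle\cdot\rangle$ denote the average over independent samples $(\gamma,x),(\gamma',x'),\dots$ from the corresponding Gibbs measure. We keep a hard maximum over $\ell$ so that no estimate depends on $|\cL|$.

\begin{lemma}\label{lem:tan}
Let $q,q'$ be invariant paths, and let $b$ attain the infimum in $\Psi(q,\mu)$. Suppose that for all pairs $(\gamma,\ell,x)$, $(\gamma',\ell',x')$,
\[
\Delta_{X^{q'}}-\Delta_{X^q}\le\Gamma(x,x',\gamma\wedge\gamma'),\qquad\text{where }\ \Gamma(x,x,K)=0 .
\]
Then $\Psi(q',\mu)\le\Psi(q,\mu)+\frac12\E\langle\Gamma\rangle$, with the Gibbs measure of $(q,b)$.
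\end{lemma}

\begin{proof}
We first show that $\Psi(\cdot,\mu)$ is concave on invariant paths. Apply Theorem~\ref{thm:conc} with $F=\max$ on $\cL\times\cS\times\{1,\dots,J\}$, taking for $\pi$ the product of $\mu$ and two uniform laws. To the last increment of each path add the field $r_JN_{x,j}$, where the $N_{x,j}$ are i.i.d.\ standard normals and $\P(N>r_J)=1/J$. By symmetry, $b$ may be taken to depend on $\ell$ only. By (R1), the added field amounts, up to a constant, to using the terminal function
\[
F^J(z)=\T_{\zeta_K}\Big[\max_{\ell,x}\big(z(\ell,x)+N_x^J\big)\Big],\qquad N_x^J=r_J\big(\max_jN_{x,j}-r_J\big).
\]
As $J\to\infty$, the $N_x^J$ converge in law to i.i.d.\ Gumbel variables. Also $\P(N^J_x>y)\le e^{-y}$ for $y\ge0$, so the variables $e^{\zeta_KN_x^J}$ are uniformly integrable. Couple them to converge almost surely, and normalize $\max z=0$. It follows that
\[
F^J(z)\to\log\sum_x\exp\max_\ell z(\ell,x)+\text{const},\qquad\text{uniformly in }z.
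\]
Since $\cR_q$ is a contraction in the uniform norm, concavity passes to the limit.

Put $q^\varepsilon=(1-\varepsilon)q+\varepsilon q'$. By concavity and the choice of $b$,
\[
\Psi(q',\mu)-\Psi(q,\mu)\le\frac{\Psi(q^\varepsilon,\mu)-\Psi(q,\mu)}\varepsilon\le\frac{\Phi(q^\varepsilon,b)-\Phi(q,b)}\varepsilon .
\]
Replace $\max_\ell$ by $L^{-1}\log\sum_\ell e^{L(\cdot)}$ with $L\ge1$, and call the resulting log-partition function $\Theta$. Gaussian interpolation gives
\[
\frac d{d\varepsilon}\E\Theta=\frac12\sum_{i\ne j}\E[-\partial_{ij}\Theta]\,\big(\Delta_{X^{q'}}-\Delta_{X^q}\big)(i,j),
\]
where $i,j$ range over triples $(\gamma,\ell,x)$. Every $-\partial_{ij}\Theta$ in this sum is nonnegative. Terms with $(\gamma,x)=(\gamma',x')$ are therefore nonpositive. In all other terms, $-\partial_{ij}\Theta$ is the product of the two Gibbs weights. So the derivative is at most $\frac12\E\langle\Gamma\rangle$, computed at $q^\varepsilon$. Integrate in $\varepsilon$, let $L\to\infty$, and then let $\varepsilon\to0$.
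\end{proof}

\subsection{Handling the labels}\label{sec:lab}

Fix a sequence of convex comparisons with variances at most $V_n$. We may assume $B=O(\sqrt n)$. We make two changes that preserve (C1) and (C2), keep the variances $O(V_n)$, and alter $B$ by $o(1)$. First, we add a very small independent i.i.d.\ Gaussian field on $\cL$ to both $Y$ and $D$. Maximizing labels are then almost surely unique, and the law $\mu_0$ of $\arg\max_\ell(D_\ell+a_\ell)$ has full support. Second, we subtract from $Y$ its average over $\cL\times\cS$. Its covariance is then determined by $\Delta_Y$, so it is invariant.

Fix $\theta>0$ and $K\ge1$, and take $\zeta_k=k/(K+1)$. Constants may depend on $\theta$ and $K$. Put
\[
\eta=\sqrt{nV_n},\qquad \sigma^2=\sqrt{n\eta},\qquad\text{so that}\qquad \sqrt n\le\eta=o(\sigma^2),\quad \sigma^2=o(n).
\]
Consider the two overlaps
\[
Q^0=\frac{\gamma\wedge\gamma'}K,\qquad Q^1=\frac{t_1R_1+t_2R_2}{t_1+t_2}=1-\frac{w(u)}{t_1+t_2}.
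\]
Both are positive semidefinite kernels with unit diagonal. Let $C_1,C_2,\dots$ list the nonconstant monomials in $(Q^0,Q^1)$. Let $h_j(\gamma,x)$ be independent centered Gaussian fields with covariances $C_j$. For $y\in[1,3]^{\mathbb N}$, let $q(y)$ be the invariant path of the field
\[
\theta\sqrt n\,Y(\ell,x)+\sigma\sum_j2^{-j}y_jh_j(\gamma,x).
\]
Write $\bar a=\theta\sqrt n\,a$, and define
\[
P(b)=\eta\log\mu_0\big(e^{(\bar a-b)/\eta}\big)=\max_\mu\big\{\mu(\bar a-b)-\eta\KL(\mu\|\mu_0)\big\},\qquad H(y)=\min_b\{\Phi(q(y),b)+P(b)\}.
\]
Modulo constant vectors, the function being minimized is strictly convex and coercive. Let $b=b(y)$ be its minimizer, and let $\mu\propto\mu_0e^{(\bar a-b)/\eta}$. Let $\ell(x)$ maximize $\theta\sqrt nY(\ell,x)+b_\ell$. Stationarity in $b$ says that $\mu$ is the law of $\ell(x)$ under $\E\langle\cdot\rangle$. Hence $b$ attains $\Psi(q(y),\mu)$, and
\begin{equation}\label{eq:H}
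H(y)=\Psi(q(y),\mu)+\mu(\bar a)-\eta\KL(\mu\|\mu_0).
\end{equation}
The next lemma shows that the penalty is strong enough to keep $\mu$ nearly optimal for $D+a$.

\begin{lemma}\label{lem:lab}
Uniformly in $y$,
\begin{align}
\Psi(q(y),\mu)+\mu(\bar a)&\le\theta\sqrt n\,\E\max(Y+a)+\log|\cS|+o(n),\label{eq:top}\\
\inf_{b'\in\R^\cL}\{\E\max(D+b')-\mu(b')\}+\mu(a)&\ge\E\max(D+a)-o(\sqrt n).\label{eq:bot}
\end{align}
\end{lemma}

\begin{proof}
The left side of (\ref{eq:top}) is at most $\Phi(q(y),\bar a)$. By Jensen's inequality the perturbation contributes $O(\sigma^2)$, which gives (\ref{eq:top}).

Next, keep a single $x$ in the partition function, remove the perturbation by Jensen's inequality, and use (C2). This gives $\Phi(q(y),b)\ge\E\max(\theta\sqrt nD+b)$. Evaluate this maximum at the maximizer of $D+a$, and use $P(b)\ge\mu_0(\bar a-b)$. We obtain $H(y)\ge\theta\sqrt n\,\E\max(D+a)$. With (\ref{eq:H}) and (\ref{eq:top}),
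\[
\eta\KL(\mu\|\mu_0)\le\theta\sqrt nB+\log|\cS|+o(n)=O(n).
\]

Now fix $b'$, and let $G=\max(D+b')-\max(D+a)$. Reweight the underlying Gaussian law by $\mu/\mu_0$, evaluated at the maximizer of $D+a$. The new law has relative entropy $\KL(\mu\|\mu_0)$, and under it $G$ has mean at least $\mu(b'-a)$. Since $G$ is an $O(\sqrt{V_n})$-Lipschitz function of a standard Gaussian vector, the Gaussian transport-entropy inequality gives
\[
\E G\ge\mu(b'-a)-O\Big(\sqrt{V_n\KL(\mu\|\mu_0)}\Big)\ge\mu(b'-a)-O(\sqrt\eta).
\]
This proves (\ref{eq:bot}).
\end{proof}

\subsection{Synchronizing the overlaps}

The penalty is also weak enough to let the perturbation select one phase. The proof adapts the usual derivation of the Ghirlanda--Guerra identities \cite[Section 3.2]{Pan13} to a potential $b$ that moves with $y$.

\begin{lemma}\label{lem:gg}
Let $y$ have i.i.d.\ coordinates, uniform on $[1,2]$. For each $j$,
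\[
\E_y\E\big\langle|h_j-\E\langle h_j\rangle|\big\rangle=o(\sigma).
\]
\end{lemma}

\begin{proof}
Let $\Theta(y,b)$ be the random logarithm whose mean is $\Phi(q(y),b)$. The root field has variances $O(nV_n)$. So (R2) and Gaussian concentration give $\E|\Theta-\E\Theta|=O(\eta)$, uniformly in $y$ and $b$.

Fix $\varepsilon\in(0,1)$, and let $y'$ be $y$ with $y_j$ increased by $\varepsilon$. Put $d=b(y')-b(y)$ and
\[
\Xi=\varepsilon2^{-j}\sigma h_j(\gamma,x)+d_{\ell(x)},\qquad \Omega=\Theta(y',b(y'))-\Theta(y,b(y)).
\]
Keeping the label $\ell(x)$ in the new partition function shows that $\langle e^{\Xi-\Omega}\rangle\le1$. By Jensen's inequality, the numbers
\[
r_1=\E\Omega-\E\langle\Xi\rangle,\qquad r_2=\eta\log\mu\big(e^{(\mu(d)-d)/\eta}\big)
\]
are nonnegative. Since $\ell(x)$ has law $\mu$, they satisfy
\[
r_1+r_2=H(y')-H(y)-\varepsilon2^{-j}\sigma\,\E\langle h_j\rangle .
\]
From $z_+\le e^z$ we get $\langle(\Xi-\Omega)_+\rangle\le1$ and $\mu\big((\mu(d)-d-r_2)_+\big)\le\eta$. Therefore
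\[
\E\big\langle(\Xi-\E\langle\Xi\rangle)_+\big\rangle\le r_1+O(\eta),\qquad \mu\big((\mu(d)-d)_+\big)\le r_2+\eta .
\]
A centered variable has absolute mean twice the mean of its positive part. Hence
\begin{equation}\label{eq:conc}
\varepsilon2^{-j}\sigma\,\E\big\langle|h_j-\E\langle h_j\rangle|\big\rangle\le2(r_1+r_2)+O(\eta).
\end{equation}

The function $H$ is convex in $y_j$, being a partial minimum of a jointly convex function. At each point it is touched from above by the smooth function obtained by freezing $b$. So it is differentiable, with $\partial_jH=2^{-j}\sigma\E\langle h_j\rangle$. Integration by parts shows that this is $O(\sigma^2)$. Thus $r_1+r_2\le\varepsilon(\partial_jH(y')-\partial_jH(y))$, and the integral of this bound over $y_j\in[1,2]$ is $O(\varepsilon^2\sigma^2)$.

By (\ref{eq:conc}), the quantity in the lemma is at most $2^j\sigma\cdot O\big(\varepsilon+\eta/(\varepsilon\sigma^2)\big)$. Let $n\to\infty$ and then $\varepsilon\to0$.
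\end{proof}

Choose deterministic $y=y^{(n)}\in[1,2]^{\mathbb N}$ such that $\E\langle|h_j-\E\langle h_j\rangle|\rangle=o(\sigma)$ for every $j$. Pass to a subsequence along which the overlaps $(Q^0_{ll'},Q^1_{ll'})_{l,l'\ge1}$ of the samples converge in law. The potential $b(y)$ is deterministic, and $h_j$ has unit variance and does not depend on $\ell$. So integration by parts in $h_j$ gives, in the limit,
\begin{equation}\label{eq:gg}
\E\big[F\,C_j(Q_{1,r+1})\big]=\frac1r\,\E F\;\E C_j(Q_{12})+\frac1r\sum_{l=2}^r\E\big[F\,C_j(Q_{1l})\big]
\end{equation}
for all $j$, all $r\ge2$, and every continuous function $F$ of the overlaps of the first $r$ samples.

\begin{theorem}[{\cite[Theorems 3 and 4]{Pan15}; see also \cite[Section 5]{Mou21}}]\label{thm:sync}
Let $Q^0,Q^1$ be jointly exchangeable positive semidefinite arrays with unit diagonal that satisfy (\ref{eq:gg}) for all monomials. Then $Q^0_{12}$ and $Q^1_{12}$ are almost surely nondecreasing deterministic functions of their sum.
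\end{theorem}

Thus, in the limit, a larger value of $k=\gamma\wedge\gamma'$ never comes with a larger value of $w$. Let $k_*$ be the smallest level at which $w<s_1s_2$ has positive probability, with $k_*=K$ if there is none. Then, almost surely,
\begin{equation}\label{eq:side}
k<k_*\ \Longrightarrow\ w\ge s_1s_2,\qquad\qquad k>k_*\ \Longrightarrow\ w\le s_1s_2 .
\end{equation}
By (R3), $k$ is uniform on $\{0,\dots,K\}$.

\subsection{Completing the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take comparisons, along a subsequence, with $B/\sqrt n\to\liminf_n\cB_n(V_n)/\sqrt n$, and apply the construction above. Let $q=q(y^{(n)})$. Let $q'$ be the invariant path of the field
\[
\theta\sqrt n\Big(D_\ell+\sum_{i=1}^2\big(\sqrt{1-t_i}\,g_i+\sqrt{t_i}\,g_i^\gamma\big)^Tx_i\Big).
\]
Here $g_i$ and $g_i^\gamma$ are standard normal vectors. We take $g_i^\gamma=g_i^{\gamma'}$ when $\gamma\wedge\gamma'\ge k_*$, and everything is independent otherwise.

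The perturbation only increases $\Delta_{X^q}$. So Lemma~\ref{lem:env} and (\ref{eq:bar}) give $\Delta_{X^{q'}}-\Delta_{X^q}\le\theta^2n\,\Gamma_0$, where
\[
\Gamma_0=\begin{cases}t_1+t_2-\min\{w,s_1s_2\},&\gamma\wedge\gamma'<k_*,\\ (w-s_1s_2)_+,&\gamma\wedge\gamma'\ge k_* .\end{cases}
\]
This vanishes when $(\gamma,x)=(\gamma',x')$. By (\ref{eq:side}), in the limit it equals $\omega$ below level $k_*$ and vanishes above it. At level $k_*$ it is at most $1$. Lemma~\ref{lem:tan} gives
\begin{equation}\label{eq:tan}
\Psi(q',\mu)\le\Psi(q,\mu)+\frac{\theta^2n}2\Big(\omega\zeta_{k_*}+\frac1{K+1}\Big)+o(n).
\end{equation}

In $\Phi(q',\cdot)$ the labels separate from $(\gamma,x)$. Bound the sum over $x$ below by its largest term, and apply (R1) and (\ref{eq:bot}). With $c=\theta\zeta_{k_*}$, this gives
\begin{equation}\label{eq:other}
\Psi(q',\mu)+\mu(\bar a)\ge\theta\sqrt n\,\big(\E\max(D+a)+\Lambda_1(c,t_1)+\Lambda_2(c,t_2)\big)-o(n).
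\end{equation}
Combine (\ref{eq:top}), (\ref{eq:tan}) and (\ref{eq:other}), divide by $\theta n$, and use Lemma~\ref{lem:lam}. Since $|\cS|\le2^{m+n}$,
\[
\liminf_{n\to\infty}\frac{\cB_n(V_n)}{\sqrt n}\ge\Le(c)-\frac{(1+\alpha_1)\log2}\theta-\frac\theta{2(K+1)} .
\]
We have $\Le(c)\ge\Ue$. Let $K\to\infty$ and then $\theta\to\infty$. The matching upper bound follows from Theorem~\ref{thm:up} and Lemma~\ref{lem:lam}.
\end{proof}

\subsection{Other test functions}\label{sec:test}

Write $M_Y=\max(Y+a)$ and $M_D=\max(D+a)$. Suppose that the variances match, that is, $\Var Y(\ell,x)=\Var D_\ell+1$. Then Slepian's lemma and Jensen's inequality give
\begin{equation}\label{eq:psi}
\E\psi(M_n+M_D)\le\E\psi(M_Y)
\end{equation}
for every nondecreasing convex $\psi$. The lifted bound of \cite{Sto26} is (\ref{eq:psi}) with one label and an exponential $\psi$. The next corollary shows that neither another such $\psi$ nor a direct comparison of upper tails can certify a value below $\Ue$.

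\begin{corollary}\label{cor:test}
Let $\varepsilon>0$ and $2\le V_n=o(n)$. For all large $n$, every convex comparison with matching variances at most $V_n$ satisfies the following.
\begin{itemize}
\item[(a)] The quantile functions $Q_Y,Q_D$ of $M_Y,M_D$ obey $Q_Y(r)\ge Q_D(r)+(\Ue-\varepsilon)\sqrt n$ for all $r\in[\frac12,1)$.
\item[(b)] For every nondecreasing convex $\psi$, we have $\E\psi\big((\Ue-\varepsilon)\sqrt n+M_D\big)\le\E\psi(M_Y)$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $J$ independent copies of the comparison, with label set $\{1,\dots,J\}\times\cL$. Between different copies, $\Delta_Y=\Delta_D+1\ge\Delta_D+\varphi$. So this is again a convex comparison, and its value is at least $\cB_n(V_n)$.

Given $r$, choose $J$ with $r^J\in[\frac14,\frac12]$. Then $Q_Y(r)$ and $Q_D(r)$ are the $r^J$-quantiles of the maxima over all copies. These maxima have variance at most $V_n$, so the quantiles are within $2\sqrt{V_n}$ of the means. Hence $Q_Y(r)-Q_D(r)\ge\cB_n(V_n)-4\sqrt{V_n}$, and Theorem~\ref{thm:main} gives (a).

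We also have $\int_0^{1/2}(Q_Y(\frac12)-Q_Y(r))\,dr\le\sqrt{V_n}$. Therefore, for every $r\in[0,1)$,
\[
\int_r^1(Q_Y-Q_D)\ge(1-r)\big(\cB_n(V_n)-6\sqrt{V_n}\big).
\]
This is the quantile characterization of the increasing convex order, so Theorem~\ref{thm:main} gives (b).
\end{proof}

\section{Conclusion}

We determined the best bound on the largest average submatrix value that a convex Gaussian comparison with variances $o(n)$ can give. Such a comparison sees the covariance $R_1R_2$ only through its convex envelope. The envelope has two affine pieces, and one level of lifting uses both. As a result, the bounds of \cite{Sto26} are optimal in this class when at most half of the rows and half of the columns are selected, and in all square problems. Beyond one half, two selections must overlap. The envelope dual uses this and strictly improves on lifted RDT whenever lifted RDT improves on plain RDT.

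The lower bound does not cover duals that violate (C1), such as those that break the permutation symmetry. Nor does it cover min--max comparisons over the labels, arguments that first condition on part of $A$, or interpolations whose remainder is controlled only on typical overlaps. We proved a strict gap to the true value only for square problems.

\begin{thebibliography}{99}\small

\bibitem{ASS03} M.~Aizenman, R.~Sims, and S.~L.~Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B}, 68:214403, 2003.

\bibitem{ACZ20} A.~Auffinger, W.-K.~Chen, and Q.~Zeng. The SK model is infinite step replica symmetry breaking at zero temperature. \emph{Comm. Pure Appl. Math.}, 73, 2020.

\bibitem{BCMT15} A.~Barra, P.~Contucci, E.~Mingione, and D.~Tantari. Multi-species mean field spin glasses. Rigorous results. \emph{Ann. Henri Poincar\'e}, 16:691--708, 2015.

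\bibitem{BDN17} S.~Bhamidi, P.~S.~Dey, and A.~B.~Nobel. Energy landscape for large average submatrix detection problems in Gaussian random matrices. \emph{Probab. Theory Related Fields}, 168, 2017.

\bibitem{BCHIM26} J.~Boursier, H.-B.~Chen, F.-H.~Ho, V.~Issa, and J.-C.~Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, version dated December 24, 2026.

\bibitem{CCM26} F.~Camilli, P.~Contucci, and E.~Mingione. Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240, 2026.

\bibitem{CIM26} H.-B.~Chen, V.~Issa, and J.-C.~Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.

\bibitem{Che23} W.-K.~Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351, 2023.

\bibitem{EKPZ24} V.~Erba, F.~Krzakala, R.~P\'erez Ortiz, and L.~Zdeborov\'a. Statistical mechanics of the maximum-average submatrix problem. \emph{J. Stat. Mech.}, 013403, 2024.

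\bibitem{GJS21} D.~Gamarnik, A.~Jagannath, and S.~Sen. The overlap gap property in principal submatrix recovery. \emph{Probab. Theory Related Fields}, 181, 2021.

\bibitem{GL18} D.~Gamarnik and Q.~Li. Finding a large submatrix of a Gaussian random matrix. \emph{Ann. Statist.}, 46:2511--2561, 2018.

\bibitem{Gue03} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 233:1--12, 2003.

\bibitem{GT02} F.~Guerra and F.~L.~Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.}, 230:71--79, 2002.

\bibitem{McC76} G.~P.~McCormick. Computability of global solutions to factorable nonconvex programs: Part I. \emph{Math. Programming}, 10:147--175, 1976.

\bibitem{Mou21} J.-C.~Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.}, 2:281--339, 2021.

\bibitem{Pan13} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

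\bibitem{Pan15} D.~Panchenko. The free energy in a multi-species Sherrington--Kirkpatrick model. \emph{Ann. Probab.}, 43:3494--3513, 2015.

\bibitem{SWPN09} A.~A.~Shabalin, V.~J.~Weigman, C.~M.~Perou, and A.~B.~Nobel. Finding large average submatrices in high dimensional data. \emph{Ann. Appl. Stat.}, 3:985--1012, 2009.

\bibitem{Sto13} M.~Stojnic. Lifting/lowering Hopfield models ground state energies. arXiv:1306.3975, 2013.

\bibitem{Sto23} M.~Stojnic. Fully lifted random duality theory. arXiv:2312.00070, 2023.

\bibitem{Sto26} M.~Stojnic. RDT based upper bounds on the largest average submatrix values. arXiv:2609.18312, 2026.

\end{thebibliography}

\end{document}
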